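# The Query Complexity of Channel Shadow Tomography: Two Rounds of Choi States Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $M$ bounded observables can be estimated on an unknown quantum state from $\operatorname{polylog}(M)$ copies. For an unknown quantum channel, some lists of expectation values are just as cheap, whereas others require exponentially many queries. We determine the query complexity of every such list.

To $M$ linear properties of a channel we associate a number $K(\varepsilon)$, the worst-case value of an explicit semidefinite program. It equals the number of queries needed to estimate the properties on an arbitrary channel, up to factors polylogarithmic in $M$ and $K$ and a constant rescaling of the accuracy $\varepsilon$. There are no dimension factors. The lower bound holds against all coherent sequential learners. The matching learner only measures copies of two weighted Choi states, the second chosen after the first has been measured. The second round cannot be removed: we give a task that takes constantly many queries in two rounds and $\Omega(2^n)$ queries in any parallel strategy. With more rounds of classical feedback, the loss in accuracy relative to coherent sequential learners can be made arbitrarily close to one. As an application, we show that predicting a channel on all $n$-fold products of a given set of input states takes $2^{n\chi+o(n)}$ queries, where $\chi$ is the Holevo capacity of the set.

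## 1 Introduction

Shadow tomography [Aar18] asks for estimates of many expectation values of an unknown quantum state. Its copy complexity is by now known up to a logarithmic factor. For any $M$ bounded observables in any dimension, $\mathcal O(\log^2(M)/\varepsilon^2)$ copies suffice [JHL26, GPS+26].

No such statement holds for channels. Predicting $\operatorname{tr}[O\mathcal N(\rho)]$ for all computational basis states $\rho$ amounts to learning an arbitrary Boolean function. Caro [Car22] therefore asked which properties of a channel remain learnable when nothing is assumed about the channel. He showed that all $16^n$ entries of the Pauli transfer matrix can be learned from $\mathcal O(n/\varepsilon^4)$ copies of the Choi state, and so can expectation values for Pauli-sparse inputs and observables. He left open which broader class of feasible tasks these examples belong to, and whether sequential access to the channel improves on access to its Choi state.

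A general answer has to account for everything a learner can do with a channel. It can query in superposition, feed outputs back in as inputs, and adapt coherently. Under a promise on the channel, these abilities give Heisenberg scaling, Grover's speedup, and exponential advantages. We settle the following two questions when there is no promise:

> ***(1)*** *Given a list of expectation values, how many queries are needed to estimate them on an arbitrary channel?*
>
> ***(2)*** *How much of the power of sequential access does an optimal learner use?*

### 1.1 Overview of the Results

Let $\Gamma^{\mathcal N}=\sum_{j,k}|j\rangle\langle k|\otimes\mathcal N(|j\rangle\langle k|)$ be the Choi operator of a channel $\mathcal N$. A *task* is a list of linear properties
$$f_i(\mathcal N)=\operatorname{tr}[W_i\Gamma^{\mathcal N}],\qquad 1\le i\le M,$$
with known Hermitian operators $W_i$. For example, $W=\rho^\top\otimes O$ gives $\operatorname{tr}[O\mathcal N(\rho)]$. Subtracting a known constant from each $f_i$, we may and always will assume that $\operatorname{tr}_{\rm out}W_i=0$. An operator $S$ on the input space is identified with $S\otimes\mathbb 1_{\rm out}$. For $S>0$, put
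$$v_i(S,\mathcal N)=\operatorname{tr}\big[\Gamma^{\mathcal N}\,W_iS^{-1}W_i\big].$$

**Definition 1.1.** An operator $\Lambda\ge0$ on the input space is *$\varepsilon$-sufficient for $\mathcal N$* if for every $i$ there is $\omega_i>0$ with $\operatorname{tr}\omega_i\le1$ such that
$$\pm W_i\le\varepsilon(\Lambda+\omega_i)\qquad\text{and}\qquad v_i(\Lambda+\omega_i,\mathcal N)\le\varepsilon^2. \tag{1}$$
We set
$$K(\varepsilon)=\sup_{\mathcal N}\ \inf\{\operatorname{tr}\Lambda:\ \Lambda\text{ is $\varepsilon$-sufficient for }\mathcal N\}.$$

One can think of $\Lambda$ as a budget of queries shared by all properties, and of $\omega_i$ as one extra query reserved for property $i$. The two conditions bound the range and the variance of an estimator. For fixed $\mathcal N$, a Schur complement turns the infimum into a semidefinite program.

Let $Q(\varepsilon)$ be the least number of queries with which a coherent sequential learner estimates all $f_i(\mathcal N)$ to accuracy $\varepsilon$, with probability at least $2/3$, for every channel $\mathcal N$. For a state $\sigma$, the *weighted Choi state* $J_\sigma(\mathcal N)=\sqrt\sigma\,\Gamma^{\mathcal N}\sqrt\sigma$ can be prepared with one query. Let $Q_r(\varepsilon)$ be the query complexity for learners with $r$ rounds, each of which measures copies of a single weighted Choi state and passes on only classical information. Our main result answers both questions.

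**Theorem 1.2 (Query complexity of every task).** *For every task and every $\varepsilon>0$, with $k=K(\varepsilon/13)+1$,*
$$\tfrac17K(18\varepsilon)\ \le\ Q(\varepsilon)\ \le\ Q_2(\varepsilon)\ \le\ \mathcal O\big(k\log^3(2Mk)\big).$$
*The implied constant is universal.*

Consider $n$-qubit tasks with $M\le2^{\operatorname{poly}(n)}$. By the theorem, they can be solved with polynomially many queries at every inverse polynomial accuracy if and only if $K$ is polynomial at every such accuracy. Moreover, any sequential learner can be replaced by a two-round learner, at the price of a polylogarithmic factor in queries and a constant factor in accuracy.

The protocol of [Car22] uses one round. In general one round is exponentially worse than two, even if all queries are entangled with each other. Let $Q_{\rm par}\le Q_1$ denote the query complexity of arbitrary parallel learners.

**Theorem 1.3 (The second round is necessary).** *For every $n$ and $0<\alpha\le1/4$, there are $2^n-1$ expectation values $\operatorname{tr}[O_x\mathcal N(\rho_x)]$, with pure $n$-qubit states $\rho_x$ and projectors $O_x$, for which*
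$$Q_2(2\alpha^2)=\mathcal O\big(\alpha^{-6}\log^2(1/\alpha)\big)\qquad\text{and}\qquad Q_{\rm par}(\alpha/2)\ge(2^n-1)/36.$$

Since $\alpha$ can be any small constant, no constant rescaling of the accuracy closes this gap.

The query complexity of a task can change sharply with $\varepsilon$, so the constants in Theorem 1.2 might conceal an advantage of coherent access. Our third result rules this out when more rounds of classical feedback are allowed. It also permits convex promises.

**Theorem 1.4 (Classical feedback simulates coherent access).** *Let $\mathcal C$ be a compact convex set of channels that contains the completely depolarizing channel. Suppose $|f_i|\le1$ on $\mathcal C$, and let $\varepsilon,\gamma\in(0,1]$. If a sequential learner achieves accuracy $\varepsilon$ on $\mathcal C$ with $T\ge1$ queries, then a learner with adaptive weighted Choi access achieves accuracy $(1+\gamma)\varepsilon$ on $\mathcal C$ with*
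$$\mathcal O\Big(\frac T\gamma\log^4\frac{2MT}{\gamma\varepsilon}\Big)$$
*queries.*

Finally, we identify the input states that can take the place of the Pauli-sparse states of [Car22]. Section 7 gives a general formula, which has the following consequences.

**Corollary 1.5 (Predicting expectation values).** *Let $\varepsilon\le1/36$.*

1. *Any $M$ values $\operatorname{tr}[O_i\mathcal N(\rho_i)]$, where $\|O_i\|\le1$ and each $\rho_i$ has at most $s$ nonzero Pauli coefficients, can be estimated with $\mathcal O(s\varepsilon^{-2}\log^3(Ms/\varepsilon))$ queries. For each power of two $s\le2^n$, some such task needs $\Omega(s/\varepsilon^2)$ queries.*
2. *Fix $\varepsilon$ and a finite set of qubit states with Holevo capacity $\chi$. Predicting a non-identity Pauli observable on the output of an arbitrary $n$-qubit channel, for all $n$-fold products of these states as inputs, has query complexity $2^{n\chi+o(n)}$.*

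The corresponding bound in [Car22] scales as $s^4/\varepsilon^4$ and requires Pauli-sparse observables. That protocol is also time-efficient, whereas our results concern query complexity only.

### 1.2 Techniques and Proof Overview

**Lower bound for sequential learners.** A learner that works for all channels must work for noisy ones. Mixing a channel with the completely depolarizing channel only rescales the $f_i$, but it prevents information from building up coherently. We prove a hybrid inequality in which *squared* distances add over queries. The distances are weighted by $\Lambda$, the sum of the learner's input states when it runs on a fixed reference channel. Thus no perturbation of the Kraus operators that is small with respect to $\Lambda$ can change any $f_i$ by much. Each $f_i$ is a quadratic form in the Kraus operators. By duality, its second-order term yields the range condition in (1), and its first-order term yields the variance condition.

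**Upper bound with two rounds.** A sufficient budget depends on the unknown channel, and we cannot afford to learn that channel. However, $v_i(S,\mathcal N)$ is convex in $S$ and linear in $\mathcal N$. By the minimax theorem, a single budget makes the *average* variance small for all channels. It therefore serves half of the properties, although which half depends on $\mathcal N$.

The range condition lets us identify this half from copies of one fixed weighted Choi state, *without spending the budget in question*. We repeat the argument on the remaining properties, always measuring the same state. After $\mathcal O(\log M)$ stages we know a budget that serves every property, and the second round spends it.

**Removing the loss in accuracy.** Around every channel, the hybrid inequality supplies a probe that distinguishes it from all channels with substantially different values of the $f_i$. A minimax argument combines these local probes into one random experiment. On every channel, this experiment settles in expectation an $\Omega(\gamma/T)$ fraction of the remaining threshold questions about the $f_i$. A random choice of block length keeps its expected cost polylogarithmic.

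### 1.3 Related Work

**Shadow tomography for states.** The original bounds [Aar18, BO21] depend on the dimension. We use the dimension-free bound of [JHL26, GPS+26] as a black box. Characterizations for a given list of observables are known under restricted measurements, for Pauli observables [CGY24] and at high precision [CGZ26]. The difficulty in those works is the incompatibility of measurements. Here it is the choice of inputs.

**Learning quantum channels.** Earlier results treat particular tasks. They include classical shadows of the Choi state [KTCT23, LLC24], transfer matrices [Car22, SKJ26], average-case prediction of local observables [HCP23], and classical shadows of unitaries [HLS+26]. For full channel tomography, parallel queries are optimal [CGO+26, CO26]. Theorem 1.3 shows that shadow tomography behaves differently. We are not aware of an earlier characterization that covers arbitrary lists of channel properties.

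**Adaptivity and promises.** Adaptivity helps in channel discrimination [HHLW10], and it can help exponentially in state shadow tomography with restricted measurements [CGZ24]. Theorem 1.3 needs neither a promise nor a restriction on measurements. Theorems 1.2 and 1.4 resemble the polynomial relation between quantum and classical query complexity for total Boolean functions [BBC+01]. The quantity $K$ plays a role similar to randomized certificate complexity [Aar08].

**Noisy oracles.** Noise is known to destroy Grover's speedup [RS08, Ros23, ARS26] and Heisenberg scaling [FI08, DM14]. Lemma 3.1 is a version of this phenomenon for arbitrary pairs of channels, in which the weights depend on only one of the two. It builds on the hybrid argument of [BBBV97] and on the idea of Regev and Schiff [RS08] of following a subnormalized vector.

**Estimation of linear functionals.** In classical statistics, two-point lower bounds are tight for a linear functional on a convex model [DL91]. Lemma 2.2 is the quantum form of a standard test between convex hypotheses; see [GJN15]. The passage from local probes to an adaptive strategy in Section 6 is in the spirit of the decision-estimation coefficient [FKQR21].

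### 1.4 Summary and Directions for Future Work

Up to logarithmic factors and a constant rescaling of the accuracy, $K$ determines the cost of learning linear properties of an arbitrary channel. Two rounds of weighted Choi states attain this cost, and one round does not. Several questions remain.

- Can a bounded number of rounds achieve the accuracy $(1+\gamma)\varepsilon$ of Theorem 1.4?
- Our learners solve exponentially large convex programs and use collective measurements. For which tasks can they be made time-efficient, or run with a small quantum memory?
- What replaces $K$ for processes with several time steps, and how many rounds are needed there?

### 1.5 Structure of the Paper

Section 2 fixes notation and collects tools. Sections 3 and 4 prove the two halves of Theorem 1.2. Sections 5 and 6 prove Theorems 1.3 and 1.4. Section 7 contains the applications. The proofs of two testing lemmas are in Appendix A.

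## 2 Preliminaries

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The fidelity is $F(\tau,\tau')=\|\sqrt\tau\sqrt{\tau'}\|_1$.

We use the following form of the minimax theorem [Sio58]. Let $X,Y$ be convex subsets of finite-dimensional spaces, one of them compact. If $\Phi$ is continuous, convex in $x\in X$ and concave in $y\in Y$, then $\inf_x\sup_y\Phi=\sup_y\inf_x\Phi$. The outer extremum over a compact set is attained. We also use that $S\mapsto S^{-1}$ is operator convex and operator decreasing.

### 2.1 Choi Operators, Their Factors, and Weighted Choi States

An operator $\Gamma$ is the Choi operator of a channel if and only if $\Gamma\ge0$ and $\operatorname{tr}_{\rm out}\Gamma=\mathbb 1$. The completely depolarizing channel $\mathcal D(\rho)=\operatorname{tr}[\rho]\,\mathbb 1/d_{\rm out}$ satisfies $f_i(\mathcal D)=0$.

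To a square matrix $G$ on $\mathcal H_{\rm in}\otimes\mathcal H_{\rm out}$ we associate the operator $V_G:\mathcal H_{\rm in}\to\mathcal H_{\rm out}\otimes\mathcal H_{\rm env}$ with $\langle b,c|V_G|j\rangle=\langle j,b|G|c\rangle$. The map $\rho\mapsto\operatorname{tr}_{\rm env}[V_G\rho V_G^\dagger]$ has Choi operator $GG^\dagger$, and $V_G^\dagger V_G=(\operatorname{tr}_{\rm out}GG^\dagger)^\top$. For $S\ge0$ on the input space, define the seminorm
$$\|G\|_S^2=\operatorname{tr}[G^\dagger SG]=\operatorname{tr}[S^\top V_G^\dagger V_G].$$

We call $G$ a *factor* of $\mathcal N$ if $GG^\dagger=\Gamma^{\mathcal N}$. In that case $V_G$ is an isometry and $\|G\|_S^2=\operatorname{tr}S$. Hence factors $G,G'$ of any two channels satisfy
$$\|G-G'\|_\omega^2\le4\operatorname{tr}\omega\qquad\text{for all }\omega\ge0. \tag{2}$$

The state $J_\sigma(\mathcal N)$ is obtained by applying $\mathcal N$ to the second half of $\sum_j\sqrt\sigma|j\rangle\otimes|j\rangle$. Let $\Lambda=t\sigma$ with $t>0$, and fix a factor $G$ of $\mathcal N$. Then
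$$\min_{G'\text{ factor of }\mathcal N'}\|G-G'\|_\Lambda^2=2t\,\big(1-F(J_\sigma(\mathcal N),J_\sigma(\mathcal N'))\big). \tag{3}$$
This is Uhlmann's theorem. The factors of $\mathcal N'$ are the matrices $\sqrt{\Gamma^{\mathcal N'}}U$ with $U$ unitary, and $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1=\max_U\operatorname{Re}\operatorname{tr}[X^\dagger YU]$.

### 2.2 Models of Access to the Unknown Channel

A *sequential* learner interleaves $T$ uses of $\mathcal N$ with arbitrary channels on an arbitrarily large quantum memory, and then measures. This is the most general model of [Car22]. A *parallel* learner applies $\operatorname{id}\otimes\mathcal N^{\otimes T}$ to an arbitrary state and then measures.

A learner with *weighted Choi access* proceeds in rounds. In each round it uses its classical record to choose a state $\sigma$ and a number of copies of $J_\sigma(\mathcal N)$. It measures these copies jointly and keeps only the outcome.

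In all models, the task is known in advance and the number of queries is counted in the worst case. With probability at least $2/3$, all $M$ estimates must be accurate simultaneously.

### 2.3 Testing Many Convex Hypotheses at Once

**Theorem 2.1 (State shadow tomography, [JHL26, Theorem 1.2], [GPS+26, Theorem 1.1]).** *Given effects $0\le E_1,\dots,E_m\le\mathbb 1$ in any dimension, there is a measurement on $\mathcal O(\eta^{-2}\log(2m)\log(2m/\delta))$ copies of an unknown state $\tau$ that estimates all $\operatorname{tr}[E_j\tau]$ to accuracy $\eta$ with probability at least $1-\delta$.*

The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $0<\lambda<1$. Let $\mathcal A,\mathcal B$ be compact convex sets of states, possibly empty, with $F(\tau,\tau')\le1-\lambda$ for all $\tau\in\mathcal A$ and $\tau'\in\mathcal B$. Then there is $L>0$ with $\operatorname{tr}[L\tau]\le1-\lambda$ on $\mathcal A$ and $\operatorname{tr}[L^{-1}\tau']\le1$ on $\mathcal B$.*

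**Lemma 2.3.** *Let $L_1,\dots,L_m>0$ and $0<s<1$. There is a measurement on $\mathcal O(s^{-1}\log(2m)\log(2m/\delta))$ copies of an unknown state $\tau$ that marks a set of indices. With probability at least $1-\delta$, it marks every $j$ with $\operatorname{tr}[L_j\tau]\le1-s$ and no $j$ with $\operatorname{tr}[L_j^{-1}\tau]\le1$.*

## 3 Query Complexity Lower Bound for Sequential Access

For a matrix $G$ with $\|V_G\|\le1$, define the channel
$$\mathcal N_G(\rho)=\operatorname{tr}_{\rm env}[V_G\rho V_G^\dagger]+\operatorname{tr}[(\mathbb 1-V_G^\dagger V_G)\rho]\,\frac{\mathbb 1}{d_{\rm out}}.$$
Its Choi operator is $GG^\dagger+(\mathbb 1-\operatorname{tr}_{\rm out}GG^\dagger)\otimes\mathbb 1/d_{\rm out}$. Since $\operatorname{tr}_{\rm out}W_i=0$,
$$f_i(\mathcal N_G)=\operatorname{tr}[G^\dagger W_iG]. \tag{4}$$

**Lemma 3.1 (Hybrid inequality).** *Fix a sequential learner with $T$ queries and a matrix $G_0$ with $\|V_{G_0}\|\le1$. There is $\Lambda\ge0$ with $\operatorname{tr}\Lambda=T$ such that the following holds. For every $p\in(0,1)$, every $G_1$ with $\|V_{G_1}\|^2\le1-p$, and every event $E$ concerning the learner's output,*
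$$\sqrt{P_0(E)}\le\sqrt{P_1(E)}+\frac{\|G_1-G_0\|_\Lambda}{\sqrt p}.$$
*Here $P_j$ is the output distribution of the learner on $\mathcal N_{G_j}$.*

*Proof.* Write $V_j=V_{G_j}$ and $\Delta=V_1-V_0$. For input vectors $x,y$ we have $V_1y-V_0x=V_1(y-x)+\Delta x$. By the Cauchy–Schwarz inequality,
$$\|V_0x-V_1y\|^2\le\big(\sqrt{1-p}\,\|x-y\|+\|\Delta x\|\big)^2\le\|x-y\|^2+\tfrac1p\|\Delta x\|^2.$$
So the Hermitian form
$$q(x,y)=\|x-y\|^2+\tfrac1p\|\Delta x\|^2-\|V_0x-V_1y\|^2$$
on $\mathcal H_{\rm in}\oplus\mathcal H_{\rm in}$ is positive semidefinite. It can therefore be written as $q(x,y)=\|Ax-By\|^2$ for some matrices $A,B$.

Put $X_0=(\mathbb 1-V_0^\dagger V_0)^{1/2}$. Setting $y=0$ shows that $X_0^2\le A^\dagger A$, so $X_0=CA$ for a contraction $C$. Put $X_1=CB$. Then $\|X_0x-X_1y\|^2\le q(x,y)$. Setting $x=0$ gives $X_1^\dagger X_1\le\mathbb 1-V_1^\dagger V_1$.

Let $V_{\mathcal D}$ be a Stinespring isometry of $\mathcal D$. Define $\widetilde V_j=V_j\oplus V_{\mathcal D}X_j$, with the direct sum taken in the environment. Then $\widetilde V_0$ is a Stinespring isometry of $\mathcal N_{G_0}$. The operator $\widetilde V_1$ dilates a completely positive map $\Phi$ for which $\mathcal N_{G_1}-\Phi$ is completely positive. By construction,
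$$\|\widetilde V_0x-\widetilde V_1y\|^2\le\|x-y\|^2+\tfrac1p\|\Delta x\|^2. \tag{5}$$
This is an inequality between Hermitian matrices on $\mathcal H_{\rm in}\oplus\mathcal H_{\rm in}$, so it remains true after tensoring with the identity on any auxiliary system.

Purify the learner, so that it starts in a pure state and applies isometries between queries. Implement each query by $\widetilde V_0$ with a fresh environment. Let $\psi_t$ be the vector just before query $t$, and let $\psi_{T+1}$ be the final vector. Define the subnormalized vectors $\phi_t$ in the same way from $\widetilde V_1$.

Let $\rho_t$ be the marginal of $\psi_t$ on the query register, and put $\Lambda=\sum_{t=1}^T\rho_t^\top$. This operator has trace $T$ and does not depend on $G_1$ or $p$. Since $\psi_1=\phi_1$, repeated use of (5) gives
$$\|\psi_{T+1}-\phi_{T+1}\|^2\le\frac1p\sum_{t=1}^T\|\Delta\psi_t\|^2=\frac1p\|G_1-G_0\|_\Lambda^2.$$
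Let $\Pi$ be the effect of the event $E$. Then $P_0(E)=\|\sqrt\Pi\,\psi_{T+1}\|^2$. Also $P_1(E)\ge\|\sqrt\Pi\,\phi_{T+1}\|^2$, because $\mathcal N_{G_1}-\Phi$ is completely positive. The triangle inequality finishes the proof. ∎

We now extract a sufficient budget from any successful learner.

**Theorem 3.2.** *Every task satisfies $K(18\varepsilon)\le7\,Q(\varepsilon)$.*

*Proof.* Fix a learner with accuracy $\varepsilon$ and $T$ queries, and a channel $\mathcal N$ with factor $G$. Let $\Lambda$ be given by Lemma 3.1 for $G_0=G/6$. We show that $7\Lambda$ is $18\varepsilon$-sufficient for $\mathcal N$. Fix $i$ and write $W=W_i$. Define a norm $\nu$ by
$$\nu(D)^2=\|D\|_{28\Lambda}^2+\|V_D\|^2=\max_{\omega\text{ state}}\|D\|^2_{28\Lambda+\omega}.$$

Suppose $\nu(D)\le1$, and put $G_1=\frac16G\pm\frac23D$. Then $\|V_{G_1}\|\le5/6$, so Lemma 3.1 applies with $p=11/36$. We have
$$\frac{\|G_1-G_0\|_\Lambda^2}p\le\frac49\cdot\frac1{28}\cdot\frac{36}{11}=\frac4{77}<\Big(\sqrt{2/3}-\sqrt{1/3}\Big)^2.$$
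It follows that $|f_i(\mathcal N_{G_1})-f_i(\mathcal N_{G_0})|\le2\varepsilon$. Otherwise, the event that the $i$th estimate is within $\varepsilon$ of $f_i(\mathcal N_{G_0})$ would have $P_0\ge2/3$ and $P_1\le1/3$, contradicting the lemma. By (4),
$$\Big|\pm\tfrac29\operatorname{Re}\operatorname{tr}[D^\dagger WG]+\tfrac49\operatorname{tr}[D^\dagger WD]\Big|\le2\varepsilon$$
for both signs. Each of the two terms is therefore at most $2\varepsilon$ in absolute value. By homogeneity, every matrix $D$ satisfies
$$\big|\operatorname{tr}[WDD^\dagger]\big|\le\tfrac92\varepsilon\,\nu(D)^2, \tag{6}$$
$$2\operatorname{Re}\operatorname{tr}[D^\dagger WG]\le18\varepsilon\,\nu(D)\le81\varepsilon^2+\nu(D)^2. \tag{7}$$

By (6), every state $X$ on $\mathcal H_{\rm in}\otimes\mathcal H_{\rm out}$ satisfies $\min_\omega\operatorname{tr}[X(\pm W-\frac92\varepsilon(28\Lambda+\omega))]\le0$. The minimax theorem gives states $\omega_\pm$ with
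$$\pm W\le\tfrac92\varepsilon\,(28\Lambda+\omega_\pm).$$
The function $2\operatorname{Re}\operatorname{tr}[D^\dagger WG]-\|D\|_{28\Lambda+\omega}^2$ is concave in $D$ and affine in $\omega$. By (7) and the minimax theorem, there is a state $\omega_0$ with
$$2\operatorname{Re}\operatorname{tr}[D^\dagger WG]-\|D\|_{28\Lambda+\omega_0}^2\le81\varepsilon^2\qquad\text{for all }D. \tag{8}$$

Put $\omega_i=\frac14(\omega_++\omega_-+\omega_0+\mathbb 1/d_{\rm in})$ and $S=7\Lambda+\omega_i$. Then $\omega_i$ is a positive definite state, and $4S$ dominates each of $28\Lambda+\omega_\pm$ and $28\Lambda+\omega_0$. Hence $\pm W\le18\varepsilon S$. Moreover, (8) remains true with $\|D\|_{4S}^2$ as its second term. Choosing $D=(4S)^{-1}WG$ gives $\frac14v_i(S,\mathcal N)\le81\varepsilon^2$, that is, $v_i(S,\mathcal N)\le(18\varepsilon)^2$. ∎

## 4 Optimal Learning From Two Rounds of Weighted Choi States

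Throughout this section, fix $\varepsilon>0$ and a number $k\ge1$ with $k>K(\varepsilon)$. Choose $\Lambda_0$ that is $\varepsilon$-sufficient for $\mathcal D$. Adding a multiple of the identity, we may assume $\operatorname{tr}\Lambda_0=k$. We only need its range condition, which does not involve the channel. It provides operators $S_i^0=\Lambda_0+\omega_i^0>0$ with $\operatorname{tr}\omega_i^0\le1$ and
$$\pm W_i\le\varepsilon S_i^0. \tag{9}$$
In particular, $|f_i(\mathcal N)|\le(k+1)\varepsilon$ for every channel.

The first lemma finds a budget that works on average over the properties, for all channels at once.

**Lemma 4.1.** *For every nonempty $U\subseteq\{1,\dots,M\}$ there are $\Lambda_U\ge0$ and $\omega_{U,i}\ge0$, with $\operatorname{tr}\Lambda_U\le k$ and $\operatorname{tr}\omega_{U,i}\le1$, such that the operators $S_{U,i}=S_i^0+\Lambda_U+\omega_{U,i}$ satisfy*
$$\frac1{|U|}\sum_{i\in U}v_i(S_{U,i},\mathcal N)\le\varepsilon^2\qquad\text{for every channel }\mathcal N.$$

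*Proof.* The left side is affine in $\mathcal N$. It is convex and continuous in $(\Lambda_U,(\omega_{U,i})_i)$, which ranges over a compact convex set. For each fixed $\mathcal N$, some choice makes it at most $\varepsilon^2$, because $k>K(\varepsilon)$ and adding $S_i^0$ can only decrease $v_i$. Apply the minimax theorem. ∎

The second lemma has two uses. Part (a) shows that the variance for *any* larger budget can be tested with the fixed budget $\Lambda_0$. Part (b) shows that properties of small variance can be estimated.

**Lemma 4.2.** *Let $S\ge S_i^0$ and write $u(\mathcal N)=\sqrt{v_i(S,\mathcal N)}$. For all channels $\mathcal N,\mathcal N'$ with factors $G,G'$,*

*(a)* $\ |u(\mathcal N)-u(\mathcal N')|\le\varepsilon\,\|G-G'\|_{S_i^0}$,

*(b)* $\ |f_i(\mathcal N)-f_i(\mathcal N')|\le\big(u(\mathcal N)+u(\mathcal N')\big)\,\|G-G'\|_S$.

*Proof.* We have $u(\mathcal N)=\|S^{-1/2}W_iG\|_2$. By (9), the square of $(S_i^0)^{-1/2}W_i(S_i^0)^{-1/2}$ is at most $\varepsilon^2\mathbb 1$. Therefore
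$$W_iS^{-1}W_i\le W_i(S_i^0)^{-1}W_i\le\varepsilon^2S_i^0.$$
Part (a) follows from $|u(\mathcal N)-u(\mathcal N')|\le\|S^{-1/2}W_i(G-G')\|_2$. For (b), write
$$f_i(\mathcal N)-f_i(\mathcal N')=\operatorname{Re}\operatorname{tr}\big[(G-G')^\dagger S^{1/2}\cdot S^{-1/2}W_i(G+G')\big]$$
and apply the Cauchy–Schwarz inequality. ∎

**Theorem 4.3.** *Let $0<\delta\le1/3$. There is a learner with two rounds of weighted Choi access that, for every channel and with probability at least $1-\delta$, estimates all $f_i$ to accuracy $13\varepsilon$. It makes*
$$\mathcal O\big(k\,\log(2M)\,\log(2Mk)\,\log(2Mk/\delta)\big)$$
*queries.*

*Proof.* Denote the unknown channel by $\mathcal N_*$, and put $\ell=\lfloor\log_2M\rfloor+1$.

*First round.* The learner prepares $\ell$ batches of copies of $J_{\sigma_1}(\mathcal N_*)$, where $\sigma_1=\Lambda_0/k$. It measures them one after another while maintaining a set $U$, initially $\{1,\dots,M\}$. All these measurements together form one joint measurement on copies of a single state.

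Consider a stage with $U\ne\emptyset$. For $i\in U$, define
$$\mathcal A_i=\{J_{\sigma_1}(\mathcal N):v_i(S_{U,i},\mathcal N)\le2\varepsilon^2\},\qquad\mathcal B_i=\{J_{\sigma_1}(\mathcal N):v_i(S_{U,i},\mathcal N)\ge16\varepsilon^2\}.$$
Both sets are compact and convex, since $v_i$ and $J_{\sigma_1}$ are linear in the channel. Take one state from each set, with fidelity $F$. Choose factors of the corresponding channels that attain (3) for $\Lambda_0$. Lemma 4.2(a) and (2) give
$$(4-\sqrt2)^2\le\|G-G'\|_{\Lambda_0}^2+\|G-G'\|_{\omega_i^0}^2\le2k(1-F)+4.$$
Hence $F\le1-\frac1{2k}$.

Apply Lemma 2.2 to each pair $(\mathcal A_i,\mathcal B_i)$. Then apply Lemma 2.3 to the next batch, with $s=\frac1{2k}$ and failure probability $\frac\delta{2\ell}$. For every marked $i$, record $S_i:=S_{U,i}$, and then remove all marked indices from $U$.

Suppose the test succeeds. Then $J_{\sigma_1}(\mathcal N_*)\notin\mathcal B_i$ for every marked $i$, so
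$$v_i(S_i,\mathcal N_*)\le16\varepsilon^2. \tag{10}$$
By Lemma 4.1 and Markov's inequality, at least half of the indices in $U$ satisfy $v_i(S_{U,i},\mathcal N_*)\le2\varepsilon^2$, and all of these are marked. Thus, with probability at least $1-\delta/2$, the set $U$ is empty after $\ell$ stages and (10) holds for every $i$. If $U$ is not empty, the learner gives up.

*Second round.* Let $\Lambda_*$ be the sum of $\Lambda_0$ and all operators $\Lambda_U$ that occurred in the first round. Put $t=\operatorname{tr}\Lambda_*\le(\ell+1)k$ and $\sigma_2=\Lambda_*/t$. For every $i$ we have $S_i\le\Lambda_*+\widetilde\omega_i$ for some $\widetilde\omega_i\ge0$ of trace at most $2$.

Let $\Theta$ be the set of integer multiples of $\varepsilon$ of absolute value at most $\lceil k+1\rceil\varepsilon$. For each $i$ and each $\theta\in\Theta$, define the compact convex sets
$$\mathcal A_{i,\theta}=\{J_{\sigma_2}(\mathcal N):v_i(S_i,\mathcal N)\le16\varepsilon^2,\ f_i(\mathcal N)\ge\theta+12\varepsilon\},$$
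$$\mathcal B_{i,\theta}=\{J_{\sigma_2}(\mathcal N):v_i(S_i,\mathcal N)\le16\varepsilon^2,\ f_i(\mathcal N)\le\theta-12\varepsilon\}.$$
Again take one state from each, with fidelity $F$, and choose factors that attain (3) for $\Lambda_*$. Lemma 4.2(b) and (2) give
$$24\varepsilon\le8\varepsilon\sqrt{2t(1-F)+8}.$$
Hence $F\le1-\frac1{2t}$. The learner applies Lemmas 2.2 and 2.3 to these $\mathcal O(Mk)$ pairs, using copies of $J_{\sigma_2}(\mathcal N_*)$, with $s=\frac1{2t}$ and failure probability $\delta/2$. Its estimate $\hat f_i$ is the largest $\theta$ for which $(i,\theta)$ is marked, or $\min\Theta$ if there is none.

Suppose all tests succeed. By (10), a marked pair satisfies $f_i(\mathcal N_*)>\theta-12\varepsilon$, and an unmarked pair satisfies $f_i(\mathcal N_*)<\theta+12\varepsilon$. The point $\hat f_i$ is marked or equals $\min\Theta$, so $f_i(\mathcal N_*)\ge\hat f_i-12\varepsilon$. Either $\hat f_i=\max\Theta$ or $\hat f_i+\varepsilon$ is unmarked, so $f_i(\mathcal N_*)\le\hat f_i+13\varepsilon$.

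The first round uses $\mathcal O(\ell k\log(2M)\log(4M\ell/\delta))$ queries. The second uses $\mathcal O(\ell k\log(2Mk)\log(2Mk/\delta))$ queries. ∎

*Proof of Theorem 1.2.* The first inequality is Theorem 3.2. The second holds because two-round learners are sequential learners. For the third, apply Theorem 4.3 with $\varepsilon/13$ in place of $\varepsilon$ and with $\delta=1/3$. ∎

## 5 Exponential Separation Between Parallel Access and Two Rounds

The variance condition in (1) depends on the channel. The following task shows that a learner cannot avoid finding out about this dependence before choosing its inputs.

*Proof of Theorem 1.3.* Put $\beta=\sqrt{1-\alpha^2}$. For $x\in\{1,\dots,2^n-1\}$, let
$$|\psi_x\rangle=\beta|0\rangle+\alpha|x\rangle,\qquad g_x(\mathcal N)=\langle x|\,\mathcal N(|\psi_x\rangle\langle\psi_x|)\,|x\rangle.$$
The task is to estimate all $g_x$.

*Two rounds.* Let $p_x=\langle x|\mathcal N(|0\rangle\langle0|)|x\rangle$. The Heisenberg-picture operator $E_x=\mathcal N^\dagger(|x\rangle\langle x|)$ satisfies $0\le E_x\le\mathbb 1$. Hence
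$$\sqrt{g_x}=\big\|\sqrt{E_x}\,|\psi_x\rangle\big\|\le\sqrt{p_x}+\alpha.$$
If $p_x\le\alpha^2$, then $0\le g_x\le4\alpha^2$, and the estimate $2\alpha^2$ is accurate enough.

In the first round, use $\sigma=|0\rangle\langle0|$ to draw $m=\lceil\alpha^{-2}\ln(10/\alpha^2)\rceil$ samples from $p$. Let $X$ be the set of nonzero outcomes. At most $\alpha^{-2}$ values of $x$ have $p_x>\alpha^2$, so with probability at least $9/10$ they all lie in $X$. For $x\notin X$, output $2\alpha^2$.

If $X\neq\emptyset$, let $\sigma=\sigma^\top$ in the second round be the uniform mixture of the states $\psi_x$ with $x\in X$. A suitable measurement of the reference system steers the input to $\psi_x$ for a known, uniformly random $x\in X$. Measure the output in the computational basis. By Chernoff bounds, $\mathcal O(m\alpha^{-4}\log m)$ copies suffice to estimate all $g_x$ with $x\in X$ to accuracy $2\alpha^2$, with probability at least $9/10$.

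*Parallel access.* Let $U_x$ be the unitary with
$$U_x|0\rangle=\tfrac1{\sqrt2}(|0\rangle+|x\rangle),\qquad U_x|x\rangle=\tfrac1{\sqrt2}(|x\rangle-|0\rangle)$$
that fixes the other basis vectors. Let $Z_x=\mathbb 1-2|x\rangle\langle x|$. On the unitary channels given by $U_x$ and $U_xZ_x$, the property $g_x$ takes the values $\frac12+\alpha\beta$ and $\frac12-\alpha\beta$. Since $\beta>1/2$, a learner with accuracy $\alpha/2$ distinguishes these two channels. Its two final states must therefore have trace distance at least $1/3$, for every $x$.

Let $|\Psi\rangle$ be the purified input of a parallel learner with $T$ queries. Let $\Pi_x$ project onto the basis states in which at least one query register contains $x$. Then $\sum_x\Pi_x\le T\mathbb 1$, so some $x\neq 0$ has $\|\Pi_x\Psi\|^2\le T/(2^n-1)$. For this $x$,
$$\tfrac13\le\big\|U_x^{\otimes T}\Psi-(U_xZ_x)^{\otimes T}\Psi\big\|=\big\|(\mathbb 1-Z_x^{\otimes T})\Psi\big\|\le2\|\Pi_x\Psi\|\le2\sqrt{T/(2^n-1)}.$$
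This rearranges to $T\ge(2^n-1)/36$. ∎

**Remark 5.1.** The exponential gap requires coherence between inputs. Suppose that all $W_i$ are block diagonal in one input basis. After pinching, we may take $\Lambda_0$ and $\omega_i^0$ in (9) to be diagonal. Discarding the blocks in which $\omega_i^0$ exceeds $\Lambda_0$ changes $f_i$ by at most $2\varepsilon$. What remains is the expectation value on $J_{\Lambda_0/k}(\mathcal N)$ of an observable of norm at most $2k\varepsilon$. Theorem 2.1 then gives $Q_1(3\varepsilon)=\mathcal O(k^2\log^2(2M))$.

## 6 Simulating Sequential Access With Almost No Loss in Accuracy

Let $\mathcal C$ and the $f_i$ be as in Theorem 1.4. We call the task *$(\varepsilon,\lambda)$-certifiable* if for every $\mathcal N_0\in\mathcal C$ there are a state $\sigma$ and a vector $a\in\mathbb R^M$ such that, for all $\mathcal N\in\mathcal C$,
$$\max_i|f_i(\mathcal N)-a_i|>\varepsilon\quad\Longrightarrow\quad F\big(J_\sigma(\mathcal N_0),J_\sigma(\mathcal N)\big)\le1-\lambda.$$
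We show that learnability implies certifiability, and conversely.

**Lemma 6.1.** *If a sequential learner achieves accuracy $\varepsilon$ on $\mathcal C$ with $T\ge1$ queries, then the task is $\big(\frac\varepsilon{1-p},\frac p{120T}\big)$-certifiable for every $p\in(0,1)$.*

*Proof.* If $G$ is a factor of $\mathcal N\in\mathcal C$, then $\mathcal N_{\sqrt{1-p}\,G}=(1-p)\mathcal N+p\mathcal D$. This channel lies in $\mathcal C$, and its properties are $(1-p)f_i(\mathcal N)$.

Fix a factor $G$ of $\mathcal N_0$. Let $\Lambda$ be given by Lemma 3.1 for $G_0=\sqrt{1-p}\,G$, and put $\sigma=\Lambda/T$. Choose $a_i$ so that $(1-p)a_i$ is a median of the learner's $i$th estimate on $\mathcal N_{G_0}$.

Suppose $f_i(\mathcal N)>a_i+\varepsilon/(1-p)$. Let $G'$ be a factor of $\mathcal N$ that attains (3), and put $G_1=\sqrt{1-p}\,G'$. The event that the $i$th estimate is at most $(1-p)a_i$ has $P_0\ge1/2$ and $P_1\le1/3$. Lemma 3.1 gives
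$$\frac1{60}<\Big(\sqrt{1/2}-\sqrt{1/3}\Big)^2\le\frac{\|G-G'\|_\Lambda^2}p=\frac{2T}p\Big(1-F\big(J_\sigma(\mathcal N_0),J_\sigma(\mathcal N)\big)\Big).$$
The case $f_i(\mathcal N)<a_i-\varepsilon/(1-p)$ is symmetric. ∎

**Lemma 6.2.** *Let $\lambda,\eta\in(0,1)$. If the task is $(\varepsilon,\lambda)$-certifiable, then a learner with adaptive weighted Choi access achieves accuracy $\varepsilon+\eta$ on $\mathcal C$ with $\mathcal O\big(\lambda^{-1}\log^4\frac{2M}{\lambda\eta}\big)$ queries.*

*Proof.* A *question* is a pair $j=(i,\theta)$ with $\theta\in\eta\mathbb Z\cap[-1,1]$. There are $m\le3M/\eta$ questions. Each has the two possible *answers* "$f_i\le\theta+\varepsilon$" and "$f_i\ge\theta-\varepsilon$".

It suffices to find a true answer to every question. Indeed, let $[b,c]\subseteq[-1,1]$ be the interval of values of $f_i$ consistent with the answers. No grid point lies in $(b+\varepsilon,c-\varepsilon)$, since either answer for that point would exclude $b$ or $c$. Hence $c-b\le2\varepsilon+\eta$, and the midpoint is accurate enough.

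An *action* consists of a state $\sigma$ and, for every question $j$, a proposed answer and an operator $L_j>0$. We require $\operatorname{tr}[L_j^{-1}J_\sigma(\mathcal N)]\le1$ for all $\mathcal N\in\mathcal C$ on which the proposed answer is false. The *gain*
$$x_j(\mathcal N)=1-\operatorname{tr}[L_jJ_\sigma(\mathcal N)]$$
is affine in $\mathcal N$ and less than $1$.

For every $\mathcal N_0\in\mathcal C$, some action has $x_j(\mathcal N_0)\ge\lambda$ for all $j$. To see this, take $\sigma$ and $a$ from certifiability. Propose the first answer to $(i,\theta)$ if $a_i\le\theta$, and the second otherwise. The channels on which this answer is false form a convex set, and they all satisfy $|f_i-a_i|>\varepsilon$. Apply Lemma 2.2 with $\mathcal A=\{J_\sigma(\mathcal N_0)\}$ and with $\mathcal B$ the closure of the image of this set under $J_\sigma$.

Let $U$ be any nonempty set of questions. Apply the minimax theorem to $\mathcal C$ and to the convex hull of the affine functions $|U|^{-1}\sum_{j\in U}x_j$ arising from actions. It gives a finitely supported distribution over actions with
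$$\mathbb E\,\frac1{|U|}\sum_{j\in U}x_j(\mathcal N)\ge\frac\lambda2\qquad\text{for every }\mathcal N\in\mathcal C. \tag{11}$$

Put $h=\lceil\log_2(4/\lambda)\rceil$ and $r=\lceil16\lambda^{-1}\ln(10m)\rceil$. The learner runs for up to $r$ rounds. In each round, with $U$ the set of unanswered questions, it does the following.

1. It draws an action from the distribution in (11).
2. Independently, it draws $s\in\{2^{-1},\dots,2^{-h}\}$, choosing each value $s$ with probability $s$. With the remaining probability it skips the round.
3. It applies Lemma 2.3 to $(L_j)_{j\in U}$ on copies of $J_\sigma(\mathcal N)$, with parameter $s$ and failure probability $1/(10r)$. It accepts the proposed answer to every marked question.

With probability at least $9/10$, no test fails, and then all accepted answers are true.

For any $x<1$, the probability of drawing a value $s\le x$ is at least $(x-\lambda/4)/2$. For $x<2^{-h}$ this bound is negative, and otherwise some available value lies in $(x/2,x]$. By (11), the expected fraction of questions in $U$ with $x_j(\mathcal N)\ge s$ is at least $\lambda/8$. These questions are marked unless the test fails. So each round answers an expected fraction of at least $\lambda/8-1/(10r)\ge\lambda/16$ of $U$. After $r$ rounds, the expected number of unanswered questions is at most $me^{-r\lambda/16}\le1/10$.

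A value $s$ is drawn with probability $s$ and costs $\mathcal O(s^{-1}\log(2m)\log(2mr))$ queries. The expected total is therefore $\mathcal O(rh\log(2m)\log(2mr))$. The learner aborts if it would exceed ten times this bound. By Markov's inequality and a union bound, it fails with probability at most $3/10$. ∎

*Proof of Theorem 1.4.* Apply Lemma 6.1 with $p=\gamma/3$, so that $1/(1-p)\le1+\gamma/2$. Then apply Lemma 6.2 with $\lambda=\gamma/(360T)$ and $\eta=\gamma\varepsilon/2$. ∎

## 7 Predicting Expectation Values for General Families of Input States

**Example 7.1 (Pauli transfer matrix).** The nontrivial entries of the Pauli transfer matrix correspond to $W=2^{-n}P^\top\otimes P'$, for Pauli strings $P$ and $P'\ne\mathbb 1$. For $\varepsilon\le1$, the operator $\Lambda=\mathbb 1/(2^n\varepsilon^2)$ is $\varepsilon$-sufficient for every channel. So $K(\varepsilon)\le\varepsilon^{-2}$, which recovers the feasibility of the task of [Car22].

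Now let $f_i(\mathcal N)=\operatorname{tr}[O_i\mathcal N(\rho_i)]$, with $n$-qubit states $\rho_i$ and traceless observables of norm $\|O_i\|\le1$. Removing the trace of a general observable at most doubles its norm. The cost of this task can be expressed in terms of the input states alone. Define
$$R(\varepsilon)=\inf\big\{\operatorname{tr}\Lambda:\ \Lambda\ge0,\ \forall i\ \exists\,\omega_i>0\text{ with }\operatorname{tr}\omega_i\le1,\ \operatorname{tr}[\rho_i^2(\Lambda+\omega_i)^{-1}]\le\varepsilon^2\big\},$$
$$\operatorname{Dom}(\eta)=\min\big\{\operatorname{tr}\Lambda:\ \Lambda\ge0,\ \operatorname{tr}(\rho_i-\Lambda)_+\le\eta\text{ for all }i\big\},$$
where $X_+$ denotes the positive part of $X$.

**Proposition 7.2.** *We have $K(2\varepsilon)\le R(\varepsilon)\le\varepsilon^{-2}\operatorname{Dom}(\varepsilon^2/2)$. If all $O_i$ are non-identity Pauli strings, then also $K(\varepsilon)\ge R(\varepsilon)$ and $K(\varepsilon)\ge\varepsilon^{-1}\operatorname{Dom}(\varepsilon)$.*

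*Proof.* Both $R$ and $\operatorname{Dom}$ are unchanged when all $\rho_i$ are transposed, so we may write $W_i=\rho_i\otimes O_i$. Then $v_i(S,\mathcal N)\le\operatorname{tr}[\rho_i^2S^{-1}]$, with equality if $O_i^2=\mathbb 1$. This gives $K(\varepsilon)\ge R(\varepsilon)$ in the Pauli case. In that case the range condition reads $\rho_i\le\varepsilon(\Lambda+\omega_i)$. It implies $\operatorname{tr}(\rho_i-\varepsilon\Lambda)_+\le\varepsilon$, which gives the last inequality.

Next, suppose that $S=\Lambda+\omega_i$ satisfies $\operatorname{tr}[\rho_i^2S^{-1}]\le\varepsilon^2$. Put $S'=\frac12(S+\varepsilon^{-2}\rho_iS^{-1}\rho_i)$. Then $S'=\Lambda/2+\omega_i'$ with $\omega_i'>0$ and $\operatorname{tr}\omega_i'\le1$. Expanding $(\varepsilon S-\rho_i)S^{-1}(\varepsilon S-\rho_i)\ge0$ gives $\rho_i\le\varepsilon S'$, and hence $\pm W_i\le\varepsilon S'$. Also $S'\ge S/2$, so $v_i(S',\mathcal N)\le2\varepsilon^2$. Thus $K(2\varepsilon)\le R(\varepsilon)$.

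Finally, let $\Lambda$ be feasible for $\operatorname{Dom}(\varepsilon^2/2)$, and put $\omega_i=\varepsilon^{-2}(\rho_i-\Lambda)_++2^{-n-1}\mathbb 1$. Then $S=\varepsilon^{-2}\Lambda+\omega_i\ge\varepsilon^{-2}\rho_i$. So $\sqrt{\rho_i}\,S^{-1}\sqrt{\rho_i}\le\varepsilon^2\mathbb 1$, and $\operatorname{tr}[\rho_i^2S^{-1}]\le\varepsilon^2$. ∎

Together with Theorem 1.2, this gives a criterion for $M\le2^{\operatorname{poly}(n)}$. A family of inputs permits efficient prediction, for every choice of bounded observables and at every inverse polynomial accuracy, exactly when $\operatorname{Dom}$ is polynomial at every inverse polynomial argument. That is, all inputs must lie approximately below a polynomial multiple of one state.

*Proof of Corollary 1.5.* (1) A state with at most $s$ nonzero Pauli coefficients has $\operatorname{tr}\rho_i^2\le s/2^n$. Taking $\Lambda=s\mathbb 1/(2^n\varepsilon^2)$ shows that $R(\varepsilon)\le s/\varepsilon^2$. The upper bound follows from Proposition 7.2 and Theorem 1.2.

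For $s=2^m$ and $x\in\{0,1\}^m$, let $\Pi_x=|x\rangle\langle x|\otimes\mathbb 1$ and $\rho_x=\Pi_x/2^{n-m}$. These states have $s$ nonzero Pauli coefficients. By the Cauchy–Schwarz inequality, $1\le\operatorname{tr}[\rho_x^2S^{-1}]\operatorname{tr}[\Pi_xS]$ for every $S>0$. So any $\Lambda$ feasible for $R(\varepsilon)$ has $\operatorname{tr}[\Pi_x\Lambda]\ge\varepsilon^{-2}-1$ for all $x$. With a non-identity Pauli observable, we obtain $Q(\varepsilon)\ge\frac s7\big((18\varepsilon)^{-2}-1\big)=\Omega(s/\varepsilon^2)$.

(2) Denote the qubit states by $\tau_a$, and fix $\xi>0$. For large $n$, the Holevo–Schumacher–Westmoreland theorem [Hol98, SW97] provides at least $2^{n(\chi-\xi)}$ product states $\rho_j$ from our family and a POVM $(E_j)$ with $\operatorname{tr}[E_j\rho_j]\ge3/4$. If $\Lambda$ is feasible for $\operatorname{Dom}(18\varepsilon)$, then $\operatorname{tr}[E_j\Lambda]\ge3/4-18\varepsilon\ge1/4$. Summing over $j$ gives $\operatorname{Dom}(18\varepsilon)\ge2^{n(\chi-\xi)}/4$.

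For the upper bound, there is a state $\sigma$ whose relative entropies satisfy $D(\tau_a\|\sigma)\le\chi$ for all $a$ [SW01]. For small enough $z\in(0,1]$, it follows that $\operatorname{tr}[\tau_a^{1+z}\sigma^{-z}]\le2^{z(\chi+\xi/2)}$ for all $a$. The Ogawa–Nagaoka inequality [ON00] states that
$$\operatorname{tr}(\rho-c\rho')_+\le c^{-z}\operatorname{tr}[\rho^{1+z}\rho'^{-z}]$$
for $c>0$ and states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\rho'$. Take $\rho'=\sigma^{\otimes n}$ and $c=2^{n(\chi+\xi)}$. The right side is then at most $2^{-nz\xi/2}$ for every product state $\rho$ in the family. Hence $\operatorname{Dom}(\eta)\le2^{n(\chi+\xi)}$ for every fixed $\eta>0$ and large $n$.

Since $\log M=\mathcal O(n)$ and $\xi$ is arbitrary, Proposition 7.2 and Theorem 1.2 give $Q(\varepsilon)=2^{n\chi+o(n)}$. ∎

## A Additional Proofs

### A.1 Proof of Lemma 2.2

If $\mathcal A$ is empty, take $L=\mathbb 1$. If $\mathcal B$ is empty, take $L=(1-\lambda)\mathbb 1$. Otherwise, we use the variational formula [Wat18, Section 3.2]
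$$2F(\tau,\tau')=\inf_{L>0}\big(\operatorname{tr}[L\tau]+\operatorname{tr}[L^{-1}\tau']\big).$$
The objective is convex in $L$ and affine on the compact convex set $\mathcal A\times\mathcal B$. Since $1-\lambda<\sqrt{1-\lambda}$, the minimax theorem gives $L_0>0$ for which
$$a=\max_{\tau\in\mathcal A}\operatorname{tr}[L_0\tau]\qquad\text{and}\qquad b=\max_{\tau'\in\mathcal B}\operatorname{tr}[L_0^{-1}\tau']$$
satisfy $a+b\le2\sqrt{1-\lambda}$. Then $ab\le1-\lambda$, and $L=bL_0$ has the required properties. ∎

### A.2 Proof of Lemma 2.3

Let $b=\lceil3/s\rceil$, and let $E_j$ be the spectral projector of $L_j^{\otimes b}$ for the interval $(0,1/4]$. Then
$$E_j\le\tfrac14(L_j^{-1})^{\otimes b}\qquad\text{and}\qquad\mathbb 1-E_j\le4L_j^{\otimes b}.$$
If $\operatorname{tr}[L_j^{-1}\tau]\le1$, then $\operatorname{tr}[E_j\tau^{\otimes b}]\le1/4$. If $\operatorname{tr}[L_j\tau]\le1-s$, then $\operatorname{tr}[E_j\tau^{\otimes b}]\ge1-4e^{-3}>3/4$. Apply Theorem 2.1 to the state $\tau^{\otimes b}$ and the effects $E_j$ with $\eta=1/8$, and mark the indices whose estimate is at least $1/2$. ∎
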